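\documentclass[11pt]{article}

\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\SMP}{\textsf{SMP}}
\newcommand{\adap}{\mathsf{adap}}
\newcommand{\alg}{\mathsf{alg}}

\title{Short Proofs of Optimal Adaptivity Gaps for\\ Stochastic Multi-Value Probing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose we drill for water at many sites, with a budget on the total depth. If we can stop each drill as soon as it strikes water, we do better than if all depths must be fixed in advance. The largest possible advantage of this kind is the \emph{adaptivity gap} of stochastic probing. Bradac, Singla, and Zuzic proved that it equals $2$ for monotone submodular objectives and prefix-closed constraints, even when a probe has many possible outcomes.

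We give a short, self-contained proof of their theorem. The upper bound is one telescoping sum. The lower bound is the fact that a sequential search through $m$ equally likely places ends after about $m/2$ steps on average.

The same approach shortens the proof of their second theorem, on rank functions of $k$-extendible systems, and improves its unweighted bound from $2k$ to $k+1$. As a separate result, we answer their question about the weighted case by showing that the gap there is $\Theta(k\log k)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose we drill for water at many sites. Every stratum at every site holds water independently with a known probability, and the total depth drilled must stay within a budget. We want to strike water at as many sites as possible.

This is an instance of \emph{stochastic probing}~\cite{GN13,GNS16,GNS17}. There is a universe of elements with independent random outcomes, and probing an element reveals its outcome. A constraint specifies which sequences of probes are allowed, and the reward is a function of the outcomes seen. In \emph{stochastic multi-value probing} (\SMP), introduced by Bradac, Singla, and Zuzic~\cite{BSZ19}, an element may have any finite number of outcomes.

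An \emph{adaptive} strategy chooses each probe after seeing the earlier outcomes, and may need an exponentially large decision tree. A \emph{non-adaptive} strategy is just a list of probes. The worst-case ratio between the best values of the two kinds is the \emph{adaptivity gap}. For monotone submodular rewards, Gupta, Nagarajan, and Singla~\cite{GNS17} bounded it by $3$, and the main theorem of~\cite{BSZ19} shows that it is $2$. The proof of that theorem combines an induction over contracted functions with a recursive example whose finite version needs a long calculation. This raises a question:
\begin{quote}
\emph{Can both sides of the factor $2$ be seen directly?}
\end{quote}
We show that they can, and that the drilling problem is already a worst case.

\subsection{Overview of Results}

Our main contribution, in \S\ref{sec:submod}, is a simpler proof of the following theorem.

\begin{restatable}{theorem}{submodMain}\label{thm:submod}
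\textup{(Bradac, Singla, and Zuzic.)} Under prefix-closed constraints, \SMP{} with a non-negative monotone submodular objective has adaptivity gap equal to $2$. The lower bound holds already for Bernoulli instances.
\end{restatable}

The whole proof consists of Lemma~\ref{lem:swap} and \S\ref{sec:submod}. The only result it quotes is the weak law of large numbers.

In \S\ref{sec:rank} we treat the second theorem of~\cite{BSZ19}. It places the gap for rank functions of $k$-extendible systems between $k$ and $2k$ without weights, and between $k$ and $O(k\log k)$ with weights. We prove a stronger statement.

\begin{restatable}{theorem}{rankMain}\label{thm:rank}
Under prefix-closed constraints, \SMP{} with an unweighted rank function of a $k$-extendible system has adaptivity gap at least $k$ and at most $k+1$. With a weighted rank function, the gap is $\Omega(k\log k)$ and at most $4(k+1)\lceil\log_2 (4k)\rceil$.
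\end{restatable}

Whether weights really cost a factor $\log k$ was left open in~\cite[\S1.2]{BSZ19}. To our knowledge the bounds $k+1$ and $\Omega(k\log k)$ are new.

\subsection{Techniques and Challenges}

\noindent\textbf{Submodular Functions:}
For the upper bound we use the random walk strategy of~\cite{GNS16}, which runs the decision tree on a sample $X$ and probes the resulting path on an independent sample $Y$. As in~\cite{BSZ19}, the key fact is that the two samples of the next element have the same distribution. The induction in~\cite{BSZ19} needs both strategies to face the same function in every subtree, so it contracts the outcomes of both samples and adjusts both values at each node. We instead measure every marginal against the past of $Y$ alone. The inequality familiar from the analysis of the greedy algorithm~\cite{FNW78} then finishes the proof, with no induction and no intermediate strategy.

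The larger saving is in the lower bound. The example in~\cite{BSZ19} has columns of equally likely elements, geometrically decreasing column weights, and an infinite directed graph that dictates which column comes next. Both values are found from recurrences, and an appendix redoes the analysis with error terms for a finite truncation. We keep the idea of scanning a column until its first success. It also underlies the $\frac{e}{e-1}$ example of Asadpour and Nazerzadeh~\cite{AN16}; see~\cite[\S3.2]{GNS17}. Our change is to choose the probabilities so that the position of the first success is \emph{uniform}. A column is then finite, and its non-adaptive value is linear in the depth probed. A plain budget can therefore replace the weights and the graph, and there is no recurrence to solve and nothing to truncate.

\medskip
\noindent\textbf{Rank Functions:}
Following~\cite{BSZ19}, we compare with a greedy solution, but we run the greedy procedure on $Y$ alone. The losses from greediness and from resampling then add rather than multiply, which gives $k+1$. For weights we use their idea of keeping only well-separated weight classes, in the form of a deterministic inequality between set functions. Both lower bounds use the tree example of~\cite{GNS17,BSZ19}. The bound $k$ is the one in~\cite{BSZ19}, and the bound $\Omega(k\log k)$ comes from a new independence system on that tree.

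\subsection{Further Related Work}

Patton, Russo, and Singla~\cite{PRS23} carry the argument of~\cite{BSZ19} over to submodular norms. Peng and Chen~\cite{PC19} sum marginals over the levels of a decision tree, using three samples, to bound an adaptivity gap in influence maximization by $4$. Theirs is the closest non-inductive argument we know. The two sequences in Lemma~\ref{lem:swap} are \emph{tangent} in the sense of decoupling theory, where this identity is standard and a factor $2$ for maxima is classical~\cite{Hit88,dlPG99}. Kesselheim, Molinaro, and Singla~\cite{KMS24} connect that theory to probing. Encoding a discrete variable by a chain of Bernoulli elements, as our columns do, appears in~\cite{Sin18}. Rubinstein and Singla~\cite{RS26} use a tree with layered weights to show that weights cost a nearly logarithmic factor in the universe size for general downward-closed systems.

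\section{Stochastic Multi-Value Probing Model}\label{sec:model}

We recall the model of~\cite{BSZ19} and prove the identity behind all our upper bounds. We write $A+t$ for $A\cup\{t\}$.

\subsection{Types and Objectives}

Each element $e$ of a finite universe $V$ has a random \emph{type} $X_e$ in a finite set $T_e$, independently of the other elements. Put $T=\bigcup_e T_e$ and $X_S=\{X_e : e\in S\}$. Given a monotone function $f:2^T\to\mathbb{R}_{\ge0}$, probing $S\subseteq V$ earns $f(X_S)$. In a \emph{Bernoulli} instance each element is active or inactive, and the reward is a function of the set of active probed elements. We consider two classes of objectives.
\begin{itemize}[itemsep=0pt]
\item A monotone $f$ is \emph{submodular} if its marginals $f(t\mid A)=f(A+t)-f(A)$ satisfy $f(t\mid B)\le f(t\mid A)$ for all $A\subseteq B\subseteq T$ and $t\in T$.
\item Let $\F\subseteq 2^T$ be a nonempty downward-closed family, whose members we call \emph{independent}. For non-negative weights $w$, its \emph{weighted rank function} maps $A$ to the largest weight of an independent subset of $A$. It is \emph{unweighted} if $w\equiv1$. For an integer $k\ge1$, the family is \emph{$k$-extendible}~\cite{Mes06} if, whenever $A\subseteq B\in\F$ and $A+t\in\F$, some $Z\subseteq B\setminus A$ with $|Z|\le k$ satisfies $(B\setminus Z)+t\in\F$.
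\end{itemize}

\subsection{Strategies and Adaptivity Gaps}

An instance also specifies a family of \emph{feasible} probing sequences, closed under taking prefixes. An \emph{adaptive strategy} is a finite decision tree $\T$. Each internal node is labeled by an element and has a child for each of its types, and the labels along every root-leaf path form a feasible sequence. If $S=S(X)$ is the set of elements on the path selected by $X$, the strategy has value
\[
\adap(\T,f)=\E f(X_S).
\]
A \emph{non-adaptive strategy} probes one fixed feasible sequence. The \emph{adaptivity gap} of a class of instances is the supremum, over the class, of the best adaptive value divided by the best non-adaptive value.

\begin{defn}[Random walk strategy~\cite{GNS16}]
Let $Y$ be an independent copy of $X$, and keep $S=S(X)$. Define
\[
\alg(\T,f)=\E f(Y_S).
\]
\end{defn}

Since $S$ is independent of $Y$, this is an average of values of non-adaptive strategies. So an inequality $\adap(\T,f)\le c\cdot\alg(\T,f)$ for all $\T$ bounds the gap by $c$.

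Let $e_1,\dots,e_\tau$ be the distinct elements of $S$, in the order in which they are first probed. Write $x_i=X_{e_i}$, $y_i=Y_{e_i}$, and $y_{<i}=(y_1,\dots,y_{i-1})$. Inside $f$ we read $y_{<i}$ as a set.

\begin{lemma}\label{lem:swap}
For every real function $g$ of a type and a sequence of types,
\[
\E\sum_{i=1}^{\tau} g(x_i,y_{<i})=\E\sum_{i=1}^{\tau} g(y_i,y_{<i}).
\]
\end{lemma}

\begin{proof}
Fix a node of $\T$ at which an element $e$ is probed for the first time, and condition on both samples of all the other elements. This determines whether the path visits the node and, if it does, the sequence $y_{<i}$ seen before it. The types $X_e$ and $Y_e$ still have the same distribution, so the node contributes equally to the two sides. Now sum over the nodes.
\end{proof}

\section{Adaptivity Gaps for a Monotone Submodular Function}\label{sec:submod}

The two directions of the main theorem are proved in \S\ref{sec:upper} and \S\ref{sec:lower}.

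\submodMain*

\subsection{Upper Bound of $2$}\label{sec:upper}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:submod}]
Add $x_1,\dots,x_\tau$ to $Y_S$ one at a time. Each $x_i$ joins a set that contains $y_{<i}$, so monotonicity and submodularity give
\[
f(X_S)\;\le\; f(Y_S\cup X_S)\;\le\; f(Y_S)+\sum_{i=1}^{\tau} f(x_i\mid y_{<i}).
\]
By Lemma~\ref{lem:swap}, the last sum has the same expectation as $\sum_{i=1}^{\tau} f(y_i\mid y_{<i})=f(Y_S)-f(\emptyset)$. Hence $\E f(X_S)\le 2\,\E f(Y_S)$.
\end{proof}

\subsection{Lower Bound of $2$}\label{sec:lower}

In the following instance a unit of value costs $m$ without adaptivity and about $m/2$ with it.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:submod}]
Fix positive integers $m$ and $n$.

\medskip
\noindent\textbf{Example:}
There are $n$ columns, each with one element at each of the depths $1,\dots,m$. From top to bottom, the elements of a column are active with probabilities $\frac1m,\frac1{m-1},\dots,\frac12,1$. The top $t$ of them are all inactive with probability
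\[
\frac{m-1}{m}\cdot\frac{m-2}{m-1}\cdots\frac{m-t}{m-t+1}=1-\frac tm ,
\]
so the depth of the first active element is uniform on $\{1,\dots,m\}$.

The objective counts the columns in which an active element has been probed. This is a coverage function, so it is monotone and submodular. Each column costs the greatest depth probed in it, or $0$ if it is untouched. A sequence is feasible if its total cost is at most $B=n(m+2)/2$. This constraint is prefix-closed.

\medskip
\noindent\textbf{Analysis:}
A non-adaptive strategy that spends $t$ on a column finds an active element there with probability at most $t/m$. Its value is therefore at most $B/m$.

An adaptive strategy can take the columns in turn and scan each down to its first active element, halting if the next probe would exceed the budget. The costs of these $n$ scans are i.i.d.\ with mean $(m+1)/2$, while the budget allows $(m+2)/2$ per column. By the law of large numbers, all $n$ scans fit in the budget with probability tending to $1$ as $n\to\infty$ with $m$ fixed. The strategy thus has value $(1-o(1))\,n$.

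So the adaptivity gap is at least $\frac{n}{B/m}=\frac{2m}{m+2}$ for every $m$, and this tends to $2$.
\end{proof}

\section{Adaptivity Gaps for a Rank Function of a $k$-Extendible System}\label{sec:rank}

We prove the unweighted upper bound in \S\ref{sec:unweighted}, add weights in \S\ref{sec:weighted}, and give the lower bounds in \S\ref{sec:rankLower}.

\rankMain*

The upper bounds use a standard exchange property, a form of which appears in~\cite{BSZ19}. Its short proof is in Appendix~\ref{app:exchange}.

\begin{fact}\label{fact:exchange}
If $\F$ is $k$-extendible and $B,E\in\F$, then some $B'\subseteq B\setminus E$ satisfies $B'\cup E\in\F$ and $|B\setminus B'|\le k|E|$.
\end{fact}

\subsection{Upper Bound of $k+1$ for an Unweighted System}\label{sec:unweighted}

\begin{theorem}\label{thm:unweighted}
If $f$ is the unweighted rank function of a $k$-extendible system $\F$, then $\adap(\T,f)\le(k+1)\,\alg(\T,f)$ for every $\T$.
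\end{theorem}

\begin{proof}
Build an independent set greedily from $y_1,\dots,y_\tau$. That is, start with $G_0=\emptyset$, and call a type $t$ \emph{addable at step $i$} if $t\notin G_{i-1}$ and $G_{i-1}+t\in\F$. Let $G_i=G_{i-1}+y_i$ if $y_i$ is addable at step $i$, and $G_i=G_{i-1}$ otherwise. Put $G=G_\tau$.

Apply Fact~\ref{fact:exchange} to a largest independent set $B\subseteq X_S$ and to $E=G$. If $x_i\in B'$, then $x_i\notin G$ and $G+x_i\in\F$, so $x_i$ is addable at step $i$. Therefore
\[
f(X_S)=|B|\le k|G|+\#\{i : x_i\text{ is addable at step }i\}.
\]
Since $G_{i-1}$ is a function of $y_{<i}$, Lemma~\ref{lem:swap} lets us replace $x_i$ by $y_i$ without changing the expectation of the count. The count then becomes $|G|$. So $\E f(X_S)\le(k+1)\,\E|G|\le(k+1)\,\E f(Y_S)$.
\end{proof}

\subsection{Adding Weights at a Cost of $O(\log k)$}\label{sec:weighted}

Let $f$ be a weighted rank function of a $k$-extendible system, and let $L=\lceil\log_2(4k)\rceil$. For $j\in\mathbb{Z}$, \emph{class $j$} consists of the types with weight in $[2^j,2^{j+1})$. The independent subsets of class $j$ form a $k$-extendible system. Let $f_j$ be its unweighted rank function, and put $h=\sum_j 2^{j+1}f_j$, summing over the nonempty classes.

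\begin{lemma}\label{lem:sandwich}
Every $A\subseteq T$ satisfies $f(A)\le h(A)\le 4L\,f(A)$.
\end{lemma}

The weighted upper bound in Theorem~\ref{thm:rank} follows by applying Theorem~\ref{thm:unweighted} to each $f_j$:
\[
\adap(\T,f)\le\adap(\T,h)\le(k+1)\,\alg(\T,h)\le4L(k+1)\,\alg(\T,f).
\]

\begin{proof}[Proof of Lemma~\ref{lem:sandwich}]
An independent subset of $A$ has at most $f_j(A)$ members in class $j$, which gives the first inequality.

For the second, fix a residue $a$ modulo $L$. Starting from $I=\emptyset$, visit the nonempty classes $j\equiv a$ in increasing order. At class $j$, take an independent set $E$ of $f_j(A)$ members of $A$ in that class, and insert it into $I$ using Fact~\ref{fact:exchange}. This adds weight at least $2^j|E|$. It deletes at most $k|E|$ earlier types, each of weight less than $2^{j-L+1}\le2^{j-1}/k$. The net gain is at least $2^{j-1}|E|$, so
\[
f(A)\ge\sum_{j\equiv a}2^{j-1}f_j(A).
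\]
Summing over the $L$ residues gives $L f(A)\ge h(A)/4$.
\end{proof}

\subsection{Lower Bounds}\label{sec:rankLower}

Both lower bounds use the same Bernoulli elements and the same probing constraint.

\paragraph{Example:}
The elements are the non-root nodes of a complete $b$-ary tree of depth $d$, each active with probability $p=b^{-1/2}$. A sequence is feasible if the parents of its nodes lie on a single root-leaf path. Below, a \emph{path} means the set of $d$ non-root nodes of a root-leaf path. Let $U(v)$ consist of $v$, its siblings, and the siblings of its ancestors. No node of $U(v)$ is an ancestor of another, so a path meets $U(v)$ at most once.

The objective is a weighted rank function on the active nodes; inactive types belong to no independent set. With $d$ and a number $W$ not depending on $b$, we will arrange that
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item every path is independent and has weight $W$;
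\item every independent set $I$ with $v\in I\subseteq U(v)$ for some $v$ has weight at most $1$.
\end{enumerate}

\paragraph{Analysis:}
An adaptive strategy starts at the root, probes all children of the current node, and moves to an active child if there is one. It finds a fully active path with probability at least $1-d(1-p)^b$, and then earns at least $W$ by~(i).

A non-adaptive strategy probes only children of the root and of nodes on some fixed path $P$. The active nodes of $P$ have expected weight $pW$. Any nonempty set of probed nodes outside $P$ lies in $U(v)$, where $v$ is a deepest member of the set. By~(ii), the strategy has value at most $1+pW$. Letting $b\to\infty$ shows that the adaptivity gap is at least $W$.

\subsubsection*{Lower Bound of $k$ for an unweighted system}

Take $d=k$ and unit weights, and let the independent sets be the subsets of paths. They have size at most $k$, so the choice $Z=B\setminus A$ shows $k$-extendibility. Conditions (i) and (ii) hold with $W=k$. This completes the proof of the second theorem of~\cite{BSZ19}.

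\subsubsection*{Lower Bound of $\Omega(k\log k)$ for a weighted system}

Let $k\ge9$, $r=\lfloor(k-1)/8\rfloor$, and $d=r^2$. Cut the tree into $r$ \emph{layers} of $r$ consecutive depths, numbered $1,\dots,r$ from the leaves upward. A node $v$ in layer $\ell(v)$ has weight $1/\ell(v)$. Let $V_j=\{v:\ell(v)\le j\}$. Declare $I$ independent if
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $|I\cap U(v)|\le\ell(v)$ for every $v\in I$, and
\item there are a path $P$ and an integer $0\le j\le r$ with $|I\setminus P|\le j$ and $|I\cap V_j|\le2r$.
\end{enumerate}
We call $(P,j)$ a \emph{witness} for $I$. This family is downward-closed. A path $P$ satisfies (a) and has the witness $(P,0)$, so (i) holds with
\[
W=r\Big(1+\frac12+\dots+\frac1r\Big)=\Omega(k\log k).
\]
By (a), a set as in (ii) has at most $\ell(v)$ nodes. Each has weight at most $1/\ell(v)$, so (ii) holds too. Condition (b) is there to make the following claim true, which finishes the proof of Theorem~\ref{thm:rank}.

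\begin{claim}
This system is $(8r+1)$-extendible, and hence $k$-extendible.
\end{claim}

\begin{proof}
Let $A\subseteq B$ and $A'=A+t$, where $B$ and $A'$ are independent with witnesses $(P,j)$ and $(P',j')$ respectively. Define
\[
D=A'\cap V_{j+1},\qquad C_0=(B\cap P)\setminus V_{j+1},\qquad C=C_0\setminus\bigcup_{v\in D}U(v).
\]
The set $B$ has at most $r$ nodes outside $P$, at most $2r$ in $V_j$, and at most $r$ on $P$ in layer $j+1$. Hence $|B\setminus C_0|\le4r$. Since $D\subseteq(B\setminus C_0)+t$, we have $|D|\le4r+1$. Each $U(v)$ meets $P$ at most once, so $|B\setminus C|\le8r+1$.

We take $Z=B\setminus(A\cup C)$, and must show that $I=(B\setminus Z)+t=A'\cup C$ is independent. This is clear if $C=\emptyset$. Otherwise some node lies above layer $j+1$, so $j+1<r$. Note that $|I\setminus P|\le j+1$ and $I\cap V_{j+1}=D$.

To check (a), let $v\in I$. If $v\in D$, then $I\cap U(v)=A'\cap U(v)$, which has at most $\ell(v)$ nodes. If $v\notin D$, then $|I\cap U(v)|\le1+|I\setminus P|\le j+2\le\ell(v)$.

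To check (b), observe that $(P,j+1)$ is a witness for $I$ if $|D|\le2r$. So suppose $|D|>2r$. Then $j'\le j$, since otherwise $D\subseteq A'\cap V_{j'}$. Hence $C\cap V_{j'}=\emptyset$. Each of $P$ and $P'$ misses at most $r$ nodes of $D$, so some node of $D$ lies on both. All nodes of $C$ lie above this node on $P$, and so $C\subseteq P'$. Thus adding $C$ to $A'$ changes neither $A'\setminus P'$ nor $A'\cap V_{j'}$, and $(P',j')$ is a witness for $I$.
\end{proof}

\appendix

\section{Proof of the Exchange Property}\label{app:exchange}

\begin{proof}[Proof of Fact~\ref{fact:exchange}]
Start with $I=B$ and take the types $t\in E\setminus B$ in turn. The set $(I\cap E)+t$ lies in $E$, so it is independent. Extendibility with $A=I\cap E$ therefore lets us insert $t$ into $I$ while deleting at most $k$ members of $I\setminus E$. At the end $I=B'\cup E$ is independent, where $B'\subseteq B\setminus E$ and $|B\setminus B'|\le|B\cap E|+k|E\setminus B|\le k|E|$.
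\end{proof}

\end{document}
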